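\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for gradient methods\\ in blind ptychography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In blind ptychography, an object and the window illuminating it are recovered together from diffraction patterns. Melnyk proved almost sure convergence guarantees for stochastic gradient descent on the amplitude-based loss of this problem. We give a short proof of that theorem with the same step sizes. It consists of one elementary lemma, based on concavity, and two applications of the Robbins--Siegmund theorem, first to the loss and then to the squared norm of its gradient. No second derivative or Lipschitz constant is computed. The argument covers a wider range of parameters, and the companion theorem for gradient descent follows in a few lines.

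\textbf{Keywords:} blind ptychography, stochastic gradient descent, majorization, almost supermartingales.

\textbf{MSC Codes:} 78A46, 90C26, 62L20.
\end{abstract}

\section{Introduction}

A ptychographic experiment moves a localized beam across a specimen and records a diffraction pattern at each position. The problem is called blind when the profile of the beam, the window, must be reconstructed along with the object. A standard solver is the extended Ptychographic Iterative Engine (ePIE) \cite{MR}, which corrects both unknowns at once using one pattern per iteration.

Convergence guarantees were first obtained for methods that update the object and the window in turn \cite{HLST,CEM,FM}. Simultaneous updates are harder to control, because the loss has quartic growth and, without smoothing, is not differentiable. Building on the nonblind analysis in \cite{Mel22}, Melnyk \cite{Mel23} treated joint gradient descent and joint stochastic gradient descent, of which ePIE with independent sampling is an instance. The main result is \cite[Theorem 3.4]{Mel23}. It says that, almost surely, the loss converges, the smallest gradient so far decays at an explicit rate if the loss is regularized, and the gradients tend to zero if it is also smoothed.

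The only proof we know is the original one. It derives a descent lemma and a local Lipschitz constant from the full Wirtinger Hessian, and a second moment bound from \cite{KR,FM}. After an application of the Robbins--Siegmund theorem \cite{RS}, as in \cite{LY,Mel22}, it studies the martingale of accumulated gradient noise and concludes with Orabona's lemma \cite{Ora}, a streamlined form of an argument of Bertsekas and Tsitsiklis \cite{BT}.

In this paper, we keep the Robbins--Siegmund theorem and dispense with the other tools. Three observations make this possible.
\begin{itemize}
\item As a function of the far-field waves, the loss is a squared norm plus a concave function. This gives a descent lemma without a Hessian. The resulting quadratic majorant is well known in phase retrieval \cite{QP} and in ptychography, see \cite[Proposition 3.1]{ZLD} and, for the blind case, \cite[Section 2.2]{ZDJD}.
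\item For every outcome of the sampling, the remainder in the descent lemma is at most a summable multiple of the loss. No variance has to be computed. This is a pointwise counterpart of the moment condition in \cite{KR}.
\item The squared norm of the gradient is itself an almost supermartingale, so it has a limit, which can only be zero. We take this idea from Bottou \cite{Bot}, see also \cite[Corollary 4.12]{BCN}, and apply it with local, random constants.
\end{itemize}
What is new is the combination of these ingredients into a short proof for the step sizes of \cite{Mel23}.

Section \ref{sec:prelim} fixes the setting. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We regard $\C^d$ as a real Euclidean space with $\ip{a}{b}:=\operatorname{Re}(b^*a)$. The symbol $\norm{\cdot}$ stands for the Euclidean norm and the induced operator norm, and $\circ$ for the entrywise product. The discrete Fourier transform $F$ is normalized by $\norm{Fz}^2=d\norm{z}^2$. The shift $(S_rv)_k=v_{k-r}$ may be circular or padded with zeros. The Wirtinger gradient of a real-differentiable, real-valued $f$ is characterized by $f(\xi+s)=f(\xi)+2\ip{\nabla f(\xi)}{s}+o(\norm s)$. Throughout, $\xi=(z,v)\in\C^d\times\C^d$ is an object--window pair, $s=(u,h)$ is an increment, and $\nabla f=(\nabla_zf,\nabla_vf)$.

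\subsection{Model, loss and gradient}

Let $\cR$ be a set of $R$ distinct shifts (distinct modulo $d$ in the circular case). The far-field waves are given by the bilinear map
\[
A(z,v):=\big(F(z\circ S_rv)\big)_{r\in\cR}\in\C^{Rd},
\]
whose entries we index by $j=(r,k)$. The measured intensities $y_j\ge0$ are arbitrary. For $\varepsilon,\alpha_T,\beta_T\ge0$, the loss is
\[
\J(\xi):=\ell(A(z,v))+\alpha_T\norm z^2+\beta_T\norm v^2,
\qquad
\ell(a):=\sum_j\Big(\sqrt{|a_j|^2+\varepsilon}-\sqrt{y_j+\varepsilon}\Big)^2 .
\]
For $\varepsilon>0$ it is infinitely differentiable in the real sense, and the chain rule gives
\begin{equation}\label{eq:grad}
\ip{\nabla\J(\xi)}{s}=\ip{e}{A(u,v)+A(z,h)}+\alpha_T\ip zu+\beta_T\ip vh,
\end{equation}
where $e=\nabla\ell(a)$ at $a=A(z,v)$, that is,
\begin{equation}\label{eq:e}
e_j=\bigg(1-\frac{\sqrt{y_j+\varepsilon}}{\sqrt{|a_j|^2+\varepsilon}}\bigg)a_j .
\end{equation}
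For $\varepsilon=0$, the generalized gradient is the pointwise limit as $\varepsilon\to0+$. It obeys the same formulas, with $e_j=0$ when $a_j=0$. Gradient descent starts from any $\xi^0=(z^0,v^0)$ and iterates
\begin{equation}\label{eq:gd}
z^{t+1}=z^t-\mu_t\nabla_z\J(\xi^t),\qquad v^{t+1}=v^t-\nu_t\nabla_v\J(\xi^t).
\end{equation}
Step sizes are always finite and nonnegative.

\subsection{Stochastic gradient descent and ePIE}

Let $(p_r)_{r\in\cR}$ be a probability distribution with $p_{\min}:=\min_rp_r>0$. We write $\J=\sum_r\J_r$, where $\J_r$ is the loss formed from the single shift $r$, the data $(y_{r,k})_k$ and the weights $p_r\alpha_T,p_r\beta_T$. Given a batch size $K\ge1$ and independent indices $r^{t,k}$ with distribution $p$, stochastic gradient descent iterates
\begin{equation}\label{eq:sgd}
z^{t+1}=z^t-\mu_tg^t_z,\qquad v^{t+1}=v^t-\nu_tg^t_v,\qquad
g^t=(g_z^t,g_v^t):=\frac1K\sum_{k=1}^K\frac{\nabla\J_{r^{t,k}}(\xi^t)}{p_{r^{t,k}}}.
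\end{equation}
With $K=1$, $\varepsilon=\alpha_T=\beta_T=0$ and suitably scaled steps, this is ePIE \cite[Section 2.3]{Mel23}.

Let $\cF_t$ be generated by the indices drawn before iteration $t$. Then $\xi^t$ is adapted whenever the step sizes are, and $\E[g^t\mid\cF_t]=\nabla\J(\xi^t)$. Each $\cF_t$ is finite, so all adapted random variables are integrable. We abbreviate ``almost surely'' to a.s.

\section{Our contribution}\label{sec:results}

The step sizes in \cite{Mel23} are built from the function
\[
B(\xi):=10d\norm\xi^2+3\sqrt{d\norm y_1}+3\max\{\alpha_T,\beta_T\}.
\]
Our one lemma says that $B$ controls the loss, the gradient and the error of linearization.

\begin{lemma}[Descent lemma and growth bounds]\label{lem}
Let $\varepsilon,\alpha_T,\beta_T\ge0$. For all $\xi,s\in\C^d\times\C^d$,
\begin{gather}
d\,\J(\xi)\le\tfrac19B^2(\xi),\qquad \norm{\nabla\J(\xi)}^2\le\tfrac13B(\xi)\J(\xi),\label{eq:growth}\\
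\J(\xi+s)\le\J(\xi)+2\ip{\nabla\J(\xi)}s+\big(\tfrac13B(\xi)+\tfrac d2\norm s^2\big)\norm s^2.\label{eq:descent}
\end{gather}
\end{lemma}

A first consequence is the deterministic result \cite[Theorem 3.2]{Mel23}, in a slightly sharper form. It is not needed for the stochastic one. Negative powers of zero are read as $+\infty$.

\begin{theorem}[Gradient descent]\label{thm:gd}
Let $\varepsilon,\alpha_T,\beta_T\ge0$. If $\mu_t,\nu_t\le B^{-1}(\xi^t)$, the iterates \eqref{eq:gd} satisfy
\[
\J(\xi^{t+1})\le\J(\xi^t)-\tfrac32\mu_t\norm{\nabla_z\J(\xi^t)}^2-\tfrac32\nu_t\norm{\nabla_v\J(\xi^t)}^2 .
\]
If $\alpha_T,\beta_T>0$ and $\mu_t=\nu_t=B^{-1}(\xi^t)$, then $\nabla\J(\xi^t)\to0$ and
\[
\min_{0\le t<T}\norm{\nabla\J(\xi^t)}^2\le C_1T^{-1}[\J(\xi^0)-\inf\J],
\]
where $C_1:=20d(\alpha_T^{-1}+\beta_T^{-1})\J(\xi^0)+6\sqrt{d\norm y_1}+2\max\{\alpha_T,\beta_T\}$.
\end{theorem}

The step size bound in \cite{Mel23} is the minimum of $B^{-1}$, $(\frac{15}4d\norm{\nabla_z\J}^2)^{-1/3}$ and $(\frac{15}4d\norm{\nabla_v\J}^2)^{-1/3}$. This is the same bound, since \eqref{eq:growth} gives $d\norm{\nabla\J}^2\le B^3/27$.

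For the stochastic method, define as in \cite{Mel23}
\begin{align*}
B_z(\xi)&:=(\tfrac{15}4d)^{1/2}\Big[\frac{d\norm v}{\sqrt K\,p_{\min}}\big(\norm z\norm v+\norm{y/d}_1^{1/2}\big)+\alpha_T\norm z\Big],\\
B_v(\xi)&:=(\tfrac{15}4d)^{1/2}\Big[\frac{d\norm z}{\sqrt K\,p_{\min}}\big(\norm z\norm v+\norm{y/d}_1^{1/2}\big)+\beta_T\norm v\Big],
\end{align*}
and, with $\tau_t:=(1+t)^{\kappa-1}$,
\begin{equation}\label{eq:mumax}
\mu_t^{\max}:=\min\Big\{\tau_tB^{-\frac1{1-\theta}}(\xi^t),\ B_z^{-\frac2{3-\theta}}(\xi^t),\ B_v^{-\frac2{3-\theta}}(\xi^t),\ (1-\tfrac1K)^{-1/\theta}\Big\}.
\end{equation}
The last entry is $+\infty$ if $K=1$ or $\theta=0$.

\begin{theorem}[Stochastic gradient descent]\label{thm:sgd}
Let $\varepsilon,\alpha_T,\beta_T\ge0$, $0\le\theta<1$ and $\kappa<1/2$, and let $\xi^t$ be the iterates \eqref{eq:sgd} from any starting point.
\begin{enumerate}
\item For all adapted step sizes $\mu_t,\nu_t\le\mu_t^{\max}$, the sequence $\J(\xi^t)$ converges a.s.
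\item Let $\alpha_T,\beta_T>0$, $\kappa\ge0$, $\mu_t=\mu\,\mu_t^{\max}$ and $\nu_t=\nu\,\mu_t^{\max}$ with $0<\mu,\nu\le1$. Then there is an a.s.\ finite random variable $C_2$ such that, a.s., for all $T\ge1$,
\[
\min_{0\le t<T}\norm{\nabla\J(\xi^t)}^2\le\frac{C_2}{\min\{\mu,\nu\}}\cdot
\begin{cases}\kappa/[(1+T)^\kappa-1],&\kappa>0,\\ 1/\ln(1+T),&\kappa=0.\end{cases}
\]
In particular, $\inf_t\norm{\nabla\J(\xi^t)}=0$ a.s.
\item If the assumptions of claim 2 hold and $\varepsilon>0$, then $\nabla\J(\xi^t)\to0$ a.s.
\end{enumerate}
\end{theorem}

Theorem 3.4 of \cite{Mel23} has the same conclusions, but assumes $\kappa<\theta/(1+\theta)$, and also $\theta>0$ in claims 2 and 3. As $\theta/(1+\theta)<1/2$, it is contained in Theorem \ref{thm:sgd}.

\begin{remark}
Our proof also avoids three difficulties in the first arXiv version of \cite{Mel23}. First, the bound $\frac{15}4d\norm{g_z}^2\le B_z^2$ of Lemma 3.3 there fails for large $K$. Indeed, if $\alpha_T=0$, then $B_z$ is proportional to $K^{-1/2}$, while $g_z$ does not depend on $K$ when all sampled indices coincide. Second, the proof of claim 3 there uses that $\sup_t\J(\xi^t)$ is integrable, having shown that it is a.s.\ finite. Third, for $\theta>0$ the proof of claim 1 divides by a constant that vanishes when $y=0$ and $\alpha_T=\beta_T=0$. We cover this case in Section \ref{sec:zero}.
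\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Derivation of the descent lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
Put $n:=d\norm\xi^2$, $b:=\sqrt{d\norm y_1}$ and $m:=\max\{\alpha_T,\beta_T\}$, so that $\frac13B(\xi)=\frac{10}3n+b+m$. By bilinearity, $A(z+u,v+h)=a+P+Q$ with
\[
a:=A(z,v),\qquad P:=A(u,v)+A(z,h),\qquad Q:=A(u,h).
\]
Since the shifts are distinct, $\norm{A(z,v)}^2=d\sum_k|z_k|^2\sum_r|(S_rv)_k|^2\le d\norm z^2\norm v^2$ for all $z,v$. Hence
\[
\norm a\le\tfrac{\sqrt d}2\norm\xi^2,\qquad\norm P\le\sqrt n\,\norm s,\qquad\norm Q\le\tfrac{\sqrt d}2\norm s^2 .
\]
By \eqref{eq:e}, the $j$-th summand of $\ell(a)$ is at least $|e_j|^2$. It is at most $|a_j|^2+y_j$, because $(\sqrt x-\sqrt{x'})^2\le|x-x'|$ for $x,x'\ge0$. Thus
\[
d\norm e^2\le d\,\ell(a)\le(\tfrac n2+b)^2 .
\]
The first bound in \eqref{eq:growth} follows from $d\J(\xi)\le(\frac n2+b)^2+mn\le(\frac n2+b+m)^2$. The second follows from \eqref{eq:grad} and the Cauchy--Schwarz inequality:
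\[
\ip{\nabla\J(\xi)}s^2\le\big(\norm e^2+\alpha_T\norm z^2+\beta_T\norm v^2\big)\big(\norm P^2+m\norm s^2\big)\le\J(\xi)(n+m)\norm s^2 .
\]

For \eqref{eq:descent}, note that
\[
\ell(a)-\norm a^2=\text{const}-2\sum_j\sqrt{y_j+\varepsilon}\;\norm{(a_j,\sqrt\varepsilon)}
\]
is a concave function of $a$. It lies below its tangent plane, which means that
\[
\ell(a+c)\le\ell(a)+2\ip ec+\norm c^2\qquad\text{for all }c\in\C^{Rd}.
\]
This holds for $\varepsilon>0$ and passes to the limit $\varepsilon=0$. Taking $c=P+Q$ and using \eqref{eq:grad}, we get
\begin{align*}
\J(\xi+s)-\J(\xi)-2\ip{\nabla\J(\xi)}s
&\le2\norm e\norm Q+2\norm P^2+2\norm Q^2+m\norm s^2\\
&\le\big(\tfrac n2+b+2n+\tfrac d2\norm s^2+m\big)\norm s^2,
\end{align*}
which implies \eqref{eq:descent}.
\end{proof}

For both methods, we write from now on $\J_t:=\J(\xi^t)$, $B_t:=B(\xi^t)$, $s^t:=\xi^{t+1}-\xi^t$ and
\[
\phi_t:=\norm{\nabla\J(\xi^t)}^2,\qquad D_t:=\mu_t\norm{\nabla_z\J(\xi^t)}^2+\nu_t\norm{\nabla_v\J(\xi^t)}^2 .
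\]

\subsection{Convergence of gradient descent}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
The step size bound gives $B_t\norm{s^t}^2\le D_t$ and, with \eqref{eq:growth}, $d\norm{s^t}^2\le B_t/27$. So \eqref{eq:descent} yields $\J_{t+1}\le\J_t-2D_t+\frac12D_t$. If $\alpha_T,\beta_T>0$, then $\J_t\le\J_0$ implies $\norm{\xi^t}^2\le(\alpha_T^{-1}+\beta_T^{-1})\J_0$, and therefore $\frac23B_t\le C_1$. For $\mu_t=\nu_t=B_t^{-1}$ we obtain $\phi_t=B_tD_t\le C_1(\J_t-\J_{t+1})$. Hence $\sum_t\phi_t\le C_1(\J_0-\inf\J)$, which gives both remaining assertions.
\end{proof}

\subsection{Convergence of stochastic gradient descent}

We use the Robbins--Siegmund theorem in its original form, with random coefficients.

\begin{theorem}[{\cite[Theorem 1]{RS}}]\label{thm:rs}
Let $Y_t,X_t,Z_t,\eta_t$ be nonnegative random variables adapted to a filtration $(\cF_t)_{t\ge0}$, with
\[
\E[Y_{t+1}\mid\cF_t]\le(1+\eta_t)Y_t-X_t+Z_t,\qquad t\ge0.
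\]
Then, a.s.\ on the event $\{\sum_t\eta_t<\infty,\ \sum_tZ_t<\infty\}$, the sequence $Y_t$ has a finite limit and $\sum_tX_t<\infty$.
\end{theorem}

\subsubsection{Convergence of the loss}\label{sec:loss}

\begin{proof}[Proof of claim 1 of Theorem \ref{thm:sgd}]
Each $\J_r$ is a loss of the same form as $\J$. It is at most $\J$, and its function $B$ is at most that of $\J$. So \eqref{eq:growth} gives $\norm{\nabla\J_r}^2\le B\J$, and $\norm{g^t}^2\le B_t\J_t/p_{\min}^2$ whichever indices are drawn. Define the adapted quantity
\[
\lambda_t:=\max\{\mu_t,\nu_t\}\,B_t/p_{\min}.
\]
The bound on $g^t$ and the inequality $d\J_t\le B_t^2$ give
\begin{equation}\label{eq:step}
B_t\norm{s^t}^2\le\lambda_t^2\J_t,\qquad d\norm{s^t}^2\le\lambda_t^2B_t .
\end{equation}
Thus the last term of \eqref{eq:descent} is at most $(\lambda_t^2+\lambda_t^4)\J_t$. Since $g^t$ is unbiased and the step sizes are adapted,
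\[
\E[\J_{t+1}\mid\cF_t]\le(1+\lambda_t^2+\lambda_t^4)\J_t-2D_t .
\]
By the first entry of \eqref{eq:mumax},
\begin{equation}\label{eq:lambda}
\lambda_t\le\tau_tB_t^{-\theta/(1-\theta)}/p_{\min}\qquad\text{whenever }B_t>0,
\end{equation}
and $\sum_t\tau_t^2<\infty$ because $\kappa<1/2$. Together with Theorem \ref{thm:rs}, this shows that a.s.\ on the event $\{\inf_tB_t>0\}$,
\begin{equation}\label{eq:key}
\sum_t\lambda_t^2<\infty,\qquad\J_t\text{ converges},\qquad\sum_tD_t<\infty .
\end{equation}
As $B_t\ge B(0)$, this event is certain unless $y=0$ and $\alpha_T=\beta_T=0$. That degenerate case is completed in Section \ref{sec:zero}.
\end{proof}

\subsubsection{Convergence of the gradient}

Claim 2 follows from \eqref{eq:key} as in \cite{Mel23}.

\begin{proof}[Proof of claim 2]
Since $\alpha_T,\beta_T>0$, \eqref{eq:key} holds a.s., and $\min\{\alpha_T,\beta_T\}\norm{\xi^t}^2\le\J_t$ shows that the iterates are a.s.\ bounded. So are $B$, $B_z$ and $B_v$ along the iterates. As $\tau_t\le1$, it follows that $c:=\inf_t\mu_t^{\max}/\tau_t>0$ a.s. Therefore
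\begin{equation}\label{eq:sum}
c\sum_t\tau_t\phi_t\le\sum_t\mu_t^{\max}\phi_t\le\frac1{\min\{\mu,\nu\}}\sum_tD_t<\infty\qquad\text{a.s.}
\end{equation}
Since $\sum_{t<T}\tau_t\ge\int_0^T(1+x)^{\kappa-1}dx$, the claim holds with $C_2:=c^{-1}\sum_tD_t$.
\end{proof}

\begin{proof}[Proof of claim 3]
For $\varepsilon>0$ the map $G:=\nabla\J$ is smooth. Let $G'$ be its real derivative. By Taylor's theorem and compactness, there is a nondecreasing function $M:[0,\infty)\to[0,\infty)$ such that, whenever $\norm\xi,\norm s\le\rho$,
\[
\norm{G'(\xi)}\le M(\rho),\qquad
\norm{G(\xi+s)}^2\le\norm{G(\xi)}^2+2\ip{G(\xi)}{G'(\xi)s}+M(\rho)\norm s^2 .
\]
By \eqref{eq:step}, $\norm{s^t}^2\le\lambda_t^2B_t$. Hence these bounds apply to $\xi^t$ and $s^t$ with the adapted constant $M_t:=M(\norm{\xi^t}+\lambda_t\sqrt{B_t})$. Since $\norm{\E[s^t\mid\cF_t]}\le\mu_t^{\max}\norm{G(\xi^t)}$, we obtain
\[
\E[\phi_{t+1}\mid\cF_t]\le\phi_t+M_t\big(2\mu_t^{\max}\phi_t+\lambda_t^2B_t\big).
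\]
The sequences $\xi^t$, $B_t$, $\lambda_t$, and thus $M_t$, are a.s.\ bounded. So the last term is a.s.\ summable by \eqref{eq:key} and \eqref{eq:sum}, and $\phi_t$ converges a.s.\ by Theorem \ref{thm:rs}. The limit is zero, because $\sum_t\tau_t\phi_t<\infty$ while $\sum_t\tau_t=\infty$.
\end{proof}

\subsubsection{Zero data without regularization}\label{sec:zero}

\begin{proof}[End of the proof of claim 1]
Let $y=0$ and $\alpha_T=\beta_T=0$, so that $B_t=10d\norm{\xi^t}^2$. Section \ref{sec:loss} leaves only the paths with $\inf_t\norm{\xi^t}=0$. The origin is a fixed point of \eqref{eq:sgd}, so $\liminf_t\norm{\xi^t}=0$ on such a path. We show that $\xi^t\to0$, which gives $\J_t\to\J(0)$.

The factors multiplying $a_j$ in \eqref{eq:e} now lie in $[0,1]$. Thus $\nabla_z\J_r(\xi)=N^*WNz$, with $N=F\diag(S_rv)$ and a diagonal matrix $0\preceq W\preceq I$. Consequently,
\[
g_z^t=H_tz^t\qquad\text{with}\qquad0\preceq H_t\preceq\frac{d\norm{v^t}^2}{p_{\min}}I,
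\]
and likewise with $z$ and $v$ exchanged, using $N=F\diag(z)S_r$. This has two consequences. First, $\norm{\xi^{t+1}}\le\norm{\xi^t}$ whenever $\lambda_t\le1$. Second, $\norm{g^t_z}\le\sqrt KB_z(\xi^t)$, so \eqref{eq:mumax} gives $\mu_t\norm{g_z^t}\le\sqrt KB_z^{\gamma}(\xi^t)$ with $\gamma:=\frac{1-\theta}{3-\theta}>0$, and likewise for $v$. As $B_z$ and $B_v$ are now bounded by a multiple of $\norm\xi^3$, we have $\norm{s^t}\le C\norm{\xi^t}^{3\gamma}$ for a constant $C$.

Fix $\delta>0$. By \eqref{eq:lambda}, for all large $t$ either $\lambda_t\le1$ or $\norm{\xi^t}\le\delta$. In both cases,
\[
\norm{\xi^{t+1}}\le\max\{\norm{\xi^t},\ \delta+C\delta^{3\gamma}\}.
\]
Since $\norm{\xi^t}\le\delta$ infinitely often, $\limsup_t\norm{\xi^t}\le\delta+C\delta^{3\gamma}$. Now let $\delta\to0$.
\end{proof}

\section{Conclusions}

The convergence guarantees of \cite{Mel23} for gradient descent and stochastic gradient descent follow from a tangent inequality for a concave function, a norm bound for the bilinear forward map, and the Robbins--Siegmund theorem. The proof also shows that, apart from the case of zero data without regularization, only the first entry of \eqref{eq:mumax} is needed, and that $\theta=0$ is admissible. The plain rule $\mu_t=\nu_t=(1+t)^{\kappa-1}/B(\xi^t)$ with $0\le\kappa<1/2$ then has the same guarantees. The argument relies on decaying steps and independent sampling, so it does not cover ePIE with constant parameters or shuffled scan positions.

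\end{document}
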